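# Dictionary Learning Beyond Square-Root Sparsity: Low-Degree Threshold and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A dictionary of $r$ atoms in $\mathbb R^r$ is determined by a nearly linear number of random sparse combinations of its atoms. Known efficient algorithms reach this sample size only when a combination uses $k\lesssim\sqrt r$ atoms, and it has been open whether the additional samples are needed for larger $k$. We answer this question for polynomial estimators of polylogarithmic degree, the standard proxy for efficient algorithms in average-case estimation. For orthogonal dictionaries, the threshold is $\max\{r,k^2\}$ samples with signed coefficients and $\max\{r,k\sqrt r\}$ samples with nonnegative coefficients, up to polylogarithmic factors. Below it, no low-degree estimator correlates with even one atom. Above it, a polynomial-time algorithm recovers every atom. The lower bound needs no noise, and it covers nonnegative factorizations that are sufficiently scattered by a large margin.

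## 1 Introduction

How many examples does it take to find the basis in which a class of signals is sparse? This is the sample complexity question of *complete dictionary learning*. It also arises in independent component analysis (ICA) and in nonnegative matrix factorization (NMF).

Spielman *et al.* [1] studied samples that combine about $k$ of the $r$ atoms at random. They showed that $O(r\log r)$ samples determine the dictionary, even when $k$ is a small constant fraction of $r$. They also gave a linear programming method for $k\lesssim\sqrt r$, and variants of that method were later shown to need only $\tilde O(r)$ samples [2, 3, 4].

All known efficient methods for denser combinations use polynomially more data. Nonconvex methods [5, 6] and tensor methods [7, 8] handle $k=\Theta(r)$ with at least quadratically many samples. The global maximizer of an $\ell_4$ criterion is accurate with $\tilde O(r^2)$ samples [9], and about $r^2$ samples suffice for efficient ICA under bounded-moment assumptions [10]. Determinant criteria identify the dictionary from $\tilde O(r)$ samples [11], but are not known to be efficiently solvable.

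Evidence that the gap is real has come from other models. When a single non-Gaussian direction is hidden among Gaussian ones, computational thresholds are known [12, 13], and [10] gives a related testing argument for ICA. Such arguments rely on the data looking Gaussian. When all $r$ coefficients are sparse, the sample norms already reveal non-Gaussianity, so recovery has to be analyzed directly. Statistical physics also predicts hard phases for factorizations of extensive rank [14]. To our knowledge, no computational lower bound was known for the model of [1].

**Contributions.** First, we prove a low-degree lower bound for recovery in this model at every sparsity beyond $\sqrt r$. It shows that, for low-degree estimators with $\tilde O(r)$ samples, the square-root sparsity limit cannot be improved by any polynomial factor. Second, we give a polynomial-time algorithm that matches the bound up to polylogarithmic factors. Its sample size is subquadratic for signed coefficients with $k\le r^{1-\Omega(1)}$, and is at most $\tilde O(r^{3/2})$ for nonnegative coefficients. The lower bound is unconditional, but it concerns polynomial estimators and not all efficient algorithms.

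## 2 Background

We observe
$$Y=AX\in\mathbb R^{r\times n},$$
where $A$ is an orthogonal matrix whose columns $a_1,\dots,a_r$ are the atoms.

**Assumption 1 (sparse coefficients).** *The entries of $X$ are independent copies of $\xi=BV/\sigma$, independent of $A$. Here $B\sim\mathrm{Bernoulli}(\theta)$ with $1/r\le\theta\le1/2$, the variable $V$ is independent of $B$, and $\sigma^2=\mathrm{Var}(BV)$. In the **signed model**, $V$ is standard Gaussian and we set $\tau=4$. In the **nonnegative model**, $V$ is standard exponential and we set $\tau=3$.*

The integer $\tau$ is the order of the first nonzero cumulant of $\xi$ beyond the variance. In both models $\theta\le\sigma^2\le2\theta$. Put
$$k=\theta r,\qquad \gamma=k/\sqrt r,\qquad n_\star=r\max\{1,\gamma\}^{\tau-2}.$$
Thus $n_\star=\max\{r,k^2\}$ in the signed model and $n_\star=\max\{r,k\sqrt r\}$ in the nonnegative model.

The order of the atoms cannot be identified, so we take as estimands the tensors
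$$S_t=\sum_{i=1}^r a_i^{\otimes t},\qquad \|S_t\|^2=r .$$
For $t\ge3$, the tensor $S_t$ determines the atoms up to order and sign. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\kappa(\cdot,\dots,\cdot)$ is a joint cumulant, and $c,C$ are positive absolute constants.

The low-degree framework asks how well a polynomial of degree $D$ in the data can estimate a target. Polylogarithmic degree is enough to express standard spectral methods. For additive Gaussian noise, Schramm and Wein [15] bounded the best correlation by a sum of squared cumulants. Even *et al.* [17] simplified such cumulants by conditioning on latent variables. We use both ideas. Wein [16] treated a different noiseless problem, overcomplete tensor decomposition with independent components.

**Remark 1.** Two obstacles remain in our setting. There is no Gaussian noise from which to obtain a lower bound on the variance of an estimator. Also, orthogonality makes the atoms dependent. Lemmas 1 and 2 address these points in turn.

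## 3 The Sample Threshold

### 3.1 Identifiability

In the signed model, identifiability from $\tilde O(r)$ samples is known [1, 11]. In the nonnegative model, consider the determinant criterion of [18, 19]:
$$\operatorname*{maximize}_{Q\in\mathbb R^{r\times r}}\ |\det Q|\qquad\text{subject to}\quad QY\ge0,\quad QY\mathbf 1=\mathbf 1. \tag{1}$$
Call a nonnegative matrix *$q$-scattered* if the cone of its columns contains every $w\ge0$ with $\|w-\mathbf 1\|\le q$. This is the expanded sufficiently scattered condition, as stated in [20], with parameter $\sqrt{r-q^2}$. Let $\bar X$ be $X$ with each row scaled to sum to one.

**Proposition 1.** *There are constants $c,\theta_0>0$ such that the following holds in the nonnegative model. If $r^{-1/2}\le\theta\le\theta_0$ and $r\log^2r\le n\le r^2$, then with probability $1-o(1)$ the matrix $\bar X$ is $c\theta^{-1/2}$-scattered, and every solution of (1) gives $QY=\bar X$ up to a row permutation.*

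All proofs are in the supplementary material.

### 3.2 The Low-Degree Lower Bound

The first lemma shows that the continuous part of $\xi$ can take over the role of Gaussian noise. Its constant does not depend on $\theta$.

**Lemma 1.** *Let $A$ have any distribution on the orthogonal group, and let $\lambda=1/(8D^3)$. Every real polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E f(Y)^2\ \ge\ \sum_{m=0}^D\frac{\lambda^m}{m!}\,\big\|\mathbb E\,\nabla^m f(Y)\big\|^2 .$$

Next, let $u_0=\mathbf 1\in\mathbb R^r$, and draw $u_1,\dots,u_{r-1}$ uniformly subject to $\langle u_l,u_{l'}\rangle=r\delta_{ll'}$ for all $0\le l,l'<r$. For a multiset $\alpha$ of labels from $\{0,\dots,r-1\}$, define
$$p_\alpha=\sum_{i=1}^r\prod_{l\in\alpha}u_{li}.$$
If the $r$ coordinates were independent, every joint cumulant of such sums would be linear in $r$. The second lemma gives the same order under orthogonality.

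**Lemma 2.** *If $|\alpha_0|+\dots+|\alpha_v|\le d$ and $r\ge8d^2$, then $|\kappa(p_{\alpha_0},\dots,p_{\alpha_v})|\le r\,(d!)^5$.*

These lemmas yield our main result.

**Theorem 1.** *Let Assumption 1 hold with $A$ Haar distributed. Suppose that $3\le t\le D$ and $r\le n\le n_\star/D^{200}$. Then every polynomial map $f:\mathbb R^{r\times n}\to(\mathbb R^r)^{\otimes t}$ of degree at most $D$ satisfies*
$$\mathbb E\langle f(Y),S_t\rangle\ \le\ 2t^{7t}\,r^{1-t/4}\,\big(\mathbb E\|f(Y)\|^2\big)^{1/2}.$$

Two consequences explain the bound. Taking $t=4$ gives
$$\mathbb E\|f(Y)-S_4\|^2\ \ge\ r-C,$$
while the zero estimator has error $r$. Taking $t=6$ and $f=v^{\otimes6}$ shows that every vector-valued polynomial $v$ of degree at most $D/6$ with $\mathbb E\|v\|^{12}\le1$ satisfies
$$\mathbb E\sum_{i=1}^r\langle a_i,v(Y)\rangle^6\ \le\ Cr^{-1/2}.$$
So not even one atom can be weakly recovered. If $n\le n_\star r^{-\epsilon}$, these conclusions hold up to degree $D=r^{\epsilon/200}$.

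**Remark 2.** The estimator may use independent randomness, since we can condition on it. Independent additive noise cannot help either: averaging over it preserves the degree and the correlation, and does not increase the norm. Orthogonal dictionaries are complete, so the lower bound also applies to complete dictionary learning.

**Remark 3.** Take the nonnegative model with $k=r^{1/2+\epsilon}$, where $0<\epsilon<1/2$, and $n=\lceil r\log^2r\rceil$. By Proposition 1, the factorization is $q$-scattered with $q=\Omega(r^{1/4-\epsilon/2})$, although any $q>1$ gives identifiability. By Theorem 1, polynomials of degree $r^{\Omega(\epsilon)}$ still fail on it.

### 3.3 PairChain: A Matching Algorithm

In the nonnegative model, we first center the data by replacing disjoint triples of samples with $(2y-y'-y'')/\sqrt6$.

Let $\mathrm{He}_j$ be the monic Hermite polynomials. Let $\mathcal H(y)$ be the symmetric tensor with $\langle\mathcal H(y),v^{\otimes\tau}\rangle=\mathrm{He}_\tau(\langle v,y\rangle)$ for unit $v$. Then $\mathbb E\mathcal H(y)=\mu S_\tau$ for a known number $\mu>0$. A batch of $n_0$ samples therefore gives the unbiased estimate
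$$T=\frac1{\mu n_0}\sum_{y\in\text{batch}}\mathcal H(y).$$
Two independent estimates $T,T'$ define a linear map on $r\times r$ matrices:
$$\Phi(M)_{ij}=\sum_{I\in[r]^{\tau-2}}\ \sum_{i',j'}T_{Iii'}\,M_{i'j'}\,T'_{Ijj'} . \tag{2}$$
This two-copy contraction is familiar from tensor PCA [21]. Its mean is the projection onto $\mathrm{span}\{a_ia_i^T\}$, and the tensor of this projection is $S_4$.

A *chain* is a composition of $L$ independent copies of $\Phi$. Each copy removes the off-diagonal error of the previous one and adds a smaller error, until a floor is reached. To isolate single atoms we apply chains to Gaussian matrices, as in the rounding schemes of [7, 8].

> **Algorithm 1: PairChain**
>
> **Input:** samples and an accuracy $\delta$. Set $L=\lceil4\log_2r\rceil$, $\varepsilon=c\delta^4/L^2$ and $n_0=\lceil n_\star/\varepsilon\rceil$.
>
> 1. Draw $r^5$ seeds $(G,v_0)$, with $G\in\mathbb R^{r\times r}$ and $v_0\in\mathbb R^r$ standard Gaussian.
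> 2. Repeat $L$ times with fresh data. Build independent chains $\Psi_1,\dots,\Psi_L$. For each seed, compute $\Psi_L(G)\cdots\Psi_1(G)v_0$ and record its direction as a candidate.
> 3. Form $C\log r$ fresh estimates $T$. Accept a candidate $v$ if the median of $\langle T,v^{\otimes\tau}\rangle$ has absolute value at least $1-\delta^2/4$.
>
> **Output:** a maximal set of accepted vectors whose pairwise inner products have absolute value at most $1/2$.

**Theorem 2.** *Let Assumption 1 hold with any orthogonal $A$. Let $r$ be large enough, $1/r\le\delta\le1/10$ and $n\ge Cn_\star\delta^{-4}\log^5r$. Algorithm 1 uses polynomially many arithmetic operations. With probability at least $1-1/r$, it outputs exactly $r$ vectors, one within distance $\delta$ of $a_i$ or $-a_i$ for each $i$.*

*Moreover, a single chain $\Psi$ is a polynomial of degree $O(\log r)$ in $Y$, and $\mathbb E\|\Psi-S_4\|^2\le\delta^2r$.*

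## 4 Conclusion

The number of samples at which low-degree estimators learn an orthogonal dictionary is $n_\star$, up to polylogarithmic factors, and an efficient algorithm attains it. A polynomial gap between this threshold and identifiability opens once $k$ exceeds $\sqrt r$ by a polynomial factor. We have not optimized the constants, and we have analyzed the algorithm only for orthogonal dictionaries. Lattice methods can beat low-degree bounds in some noiseless discrete models [22]. Our nonzero coefficients are continuous and our bound persists under noise, but a reduction from a standard hardness assumption remains open.

# Supplementary Material

## A Proof of Proposition 1

Let $H=\sigma X$ have columns $h_j$ and entries $h_{ij}$, and put $g_j=h_j-\theta\mathbf 1$. Define
$$\|y\|_*=\max\{\|y\|_\infty/\theta,\ \|y\|/\sqrt\theta\},$$
and let $\|\cdot\|_\theta$ be the dual norm.

**Probabilistic estimates.** We first show that $\mathbb E|\langle z,g_1\rangle|\ge2c_1\|z\|_\theta$ for an absolute constant $c_1>0$. By symmetrization and Khintchine's inequality, the left side is at least a constant times $\mathbb E\|z\circ b\|$. Here $\circ$ is the entrywise product, and the $b_i=\mathbf 1[|h_{i1}-h_{i2}|\ge1]$ are independent with mean $\theta'=(2\theta-\theta^2)/e\in[\theta/2,\theta]$. If $\|y\|_*\le1$, then Cauchy–Schwarz and Jensen's inequality give
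$$\mathbb E\|z\circ b\|\ge\sum_{i:\,y_i\ne0}|z_iy_i|\,\theta'\,\mathbb E\big[\|y\circ b\|^{-1}\mid b_i=1\big]\ge\frac{\theta'}{\sqrt2\,\theta}\langle z,y\rangle .$$
Maximizing over $y$ proves the claim.

The following hold together with probability $1-o(1)$.

- **(a)** $\|n^{-1}\sum_jg_j\|_*=o(1)$, and $n^{-1}\sum_j|\langle z,g_j\rangle|\ge c_1\|z\|_\theta$ for all $z$.
- **(b)** Each row of $H$ has at most $2\theta n$ nonzero entries and has sum at least $\theta n/2$. For $i\ne l$, we have $\sum_j\mathbf 1[h_{ij}>0]\,h_{lj}\le2\theta^2n$.
- **(c)** The matrix $[g_1,\dots,g_n]$ has operator norm at most $2\sqrt{\theta n}$.

For (a), the average of the $g_j$, with or without random signs, has expected Euclidean norm $O(\sqrt{\theta r/n})$. By Bernstein's inequality, its expected maximum norm is $O(\sqrt{\theta\log r/n})$. Its expected $\|\cdot\|_*$ norm is thus $o(1)$. Symmetrization, contraction and Markov's inequality give (a).

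Part (b) follows from Chernoff bounds, since $\theta^2n\ge\log^2r$.

For (c), Rudelson's inequality [24, Section 5.4] bounds the expected operator norm of $n^{-1}\sum_jg_jg_j^T-\sigma^2I$ by $C\max\{\sigma\Delta,\Delta^2\}$, where $\Delta^2=n^{-1}\log r\cdot\mathbb E\max_j\|g_j\|^2$. A tenth-moment bound gives $\mathbb E\max_j\|g_j\|^2\le2k+Cn^{1/10}\sqrt k=O(k)$. Hence $\Delta^2=o(\theta)$, and (c) follows.

**Scattering.** Fix $w\ge0$ with $\|w-\mathbf 1\|\le c_0\theta^{-1/2}$. The constant $c_0$ will be small, and the $O(\cdot)$ constants below do not depend on it. Let
$$Z=\{i:|w_i-1|>c_1/32\},\qquad m=(1+4w_i)_{i\in Z}.$$
Then $\theta|Z|=O(c_0^2)$, $\sqrt\theta\|m\|=O(c_0)$ and $\theta\|m\|_1=O(c_0^2)$.

Call $\phi\in\mathbb R^n$ *admissible* if $|\phi_j|\le\max\{m_i:i\in Z,\ h_{ij}>0\}$ for all $j$, where an empty maximum is zero. By (b), such a vector has $\|\phi\|_1\le2\theta n\|m\|_1$ and $\|\phi\|^2\le2\theta n\|m\|^2$. Let $y$ be the restriction of $n^{-1}\sum_j\phi_jg_j$ to $Z^c$. Then (b) gives $\|y\|_\infty\le4\theta^2\|m\|_1$, and (c) gives $\|y\|\le3\theta\|m\|$. Therefore
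$$n^{-1}\|\phi\|_1=O(c_0),\qquad\|y\|_*=O(c_0). \tag{3}$$

Suppose that $\langle z,h_j\rangle\ge0$ for all $j$. By Farkas' lemma, it suffices to show that $\langle z,w\rangle\ge0$. Let $z'$ be $z$ with its coordinates in $Z$ set to zero, and put $s=\theta\langle z',\mathbf 1\rangle$.

Let $J$ index the columns that vanish on $Z$. For $j\in J$ we have $\langle z',g_j\rangle\ge-s$, and so
$$|\langle z',g_j\rangle|\le\langle z',g_j\rangle+2\max\{s,0\}.$$
Every sign vector supported outside $J$ is admissible. Hence (3) gives $n^{-1}\sum_{j\notin J}|\langle z',g_j\rangle|\le O(c_0)\|z'\|_\theta$. Summing the last display over $J$ and using (a), we get
$$s\ge(c_1/8)\|z'\|_\theta . \tag{4}$$

For $i\in Z$, let $J_i$ index the columns whose support meets $Z$ exactly in $i$. By (b),
$$\sum_{j\in J_i}h_{ij}\ge\theta n/2-2|Z|\theta^2n\ge\theta n/4.$$
Set $\phi_j=\theta nw_i/\sum_{j'\in J_i}h_{ij'}$ on $J_i$, and $\phi_j=0$ elsewhere. This vector is nonnegative and admissible. By (3),
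$$0\le\frac1n\sum_j\phi_j\langle z,h_j\rangle\le\theta\sum_{i\in Z}w_iz_i+O(c_0)\,(s+\|z'\|_\theta).$$
For $c_0\le c_1/32$, the definition of $Z$ also gives $\theta\langle w,z'\rangle\ge s-(c_1/32)\|z'\|_\theta$. Combining these bounds with (4),
$$\theta\langle w,z\rangle\ge\big(3/4-O(c_0)\big)s\ge0.$$
Thus $H$ is $c_0\theta^{-1/2}$-scattered.

By (a), the vector $\rho=H\mathbf 1/(\theta n)$ has $\|\rho-\mathbf 1\|_\infty=o(1)$ and $\|\rho-\mathbf 1\|=o(\theta^{-1/2})$. A vector $w$ lies in the cone of $\bar X$ exactly when $\rho\circ w$ lies in the cone of $H$. So $\bar X$ is $q$-scattered with $q=c_0\theta^{-1/2}/2$. Choose $\theta_0$ so that $q>1$.

**Identification.** We use the Hadamard argument of [18, 19]. A feasible $Q$ gives $QY=R\bar X$, where $|\det R|$ is proportional to $|\det Q|$. Each row $z$ of $R$ has $z^T\bar X\ge0$ and $\langle z,\mathbf 1\rangle=1$. Testing against $w=\mathbf 1-z/\|z\|$ shows that $\|z\|\le1$, so $|\det R|\le1$.

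Since $R=I$ is feasible, every row of an optimal $R$ has norm one. Testing against $\mathbf 1-z+(q-1)e_i$ then gives $z_i\ge0$. A nonnegative unit vector with sum one is a coordinate vector. As $R$ is invertible, it is a permutation matrix. **Q.E.D.**

## B Proof of Lemma 1

Let $p$ be a univariate polynomial of degree at most $D$. Put $P(v)=p(v/\sigma)-p(0)$ and $\|P\|_V^2=\mathbb EP(V)^2$. Since $p(\xi)-p(0)=B\,P(V)$,
$$\mathrm{Var}\,p(\xi)\ge\theta(1-\theta)\|P\|_V^2\ge\tfrac\theta2\|P\|_V^2 .$$

The orthonormal polynomials $\psi_j$ of $V$ are the Hermite or the Laguerre polynomials. They satisfy $\psi_j'=\sqrt j\,\psi_{j-1}$ or $\psi_j'=-\sum_{i<j}\psi_i$, respectively, and in both cases $|\psi_j(0)|\le1$. For $m\ge1$ it follows that
$$\|P^{(m)}\|_V\le D^m\|P\|_V,\qquad|P^{(m)}(0)|\le\sqrt D\,\|P^{(m)}\|_V .$$
Now $\mathbb Ep^{(m)}(\xi)=\sigma^m\big[(1-\theta)P^{(m)}(0)+\theta\,\mathbb EP^{(m)}(V)\big]$, and $\sigma^{2m}\le2\theta$. Therefore
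$$\big(\mathbb Ep^{(m)}(\xi)\big)^2\le4D^{3m}\,\mathrm{Var}\,p(\xi).$$
Because $4(e^{1/8}-1)<1$, we conclude that
$$\sum_{m\ge0}\frac{\lambda^m}{m!}\big(\mathbb Ep^{(m)}(\xi)\big)^2\le\mathbb Ep(\xi)^2 .$$

This says that $p\mapsto\big(\sqrt{\lambda^m/m!}\;\mathbb Ep^{(m)}(\xi)\big)_m$ is a contraction between Hilbert spaces. Its $rn$-fold tensor power is then a contraction too. Hence every polynomial $g$ of degree at most $D$ satisfies
$$\mathbb Eg(X)^2\ge\sum_{\nu\in\mathbb N^{r\times n}}\frac{\lambda^{|\nu|}}{\nu!}\big(\mathbb E\,\partial^\nu g(X)\big)^2=\sum_m\frac{\lambda^m}{m!}\|\mathbb E\,\nabla^mg(X)\|^2 .$$
Apply this to $g(X)=f(AX)$ for fixed $A$. The map $X\mapsto AX$ is an isometry, so $\|\mathbb E_X\nabla^mg(X)\|=\|\mathbb E_X(\nabla^mf)(AX)\|$. Averaging over $A$ and applying Jensen's inequality finishes the proof. **Q.E.D.**

## C Proof of Lemma 2

We use an integration-by-parts recursion of Schwinger–Dyson type. Let $K(d)$ be the maximum of $|\kappa(p_{\alpha_0},\dots,p_{\alpha_v})|/r$ over families of total size at most $d$. Sums with $|\alpha|\le2$ are constants, equal to $0$ or $r$. In particular, $K(0)=K(1)=1$.

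Let $d\ge2$, and assume that $K(j)\le(j!)^5$ for $j<d$. Take a family attaining $K(d)$ and delete all labels $0$, which does not change the sums. We may assume that its total size is still $d$, since otherwise induction applies. We may also assume that no $\alpha_b$ is empty, since a joint cumulant of two or more variables vanishes when one of them is constant.

Choose $l\in\alpha_0$ and write $\alpha=\alpha_0-l$. Let $J$ consist of $0$ and all labels in the family, so $|J|\le d+1$. Given the other vectors indexed by $J$, the vector $u_l$ is uniform on a sphere of radius $\sqrt r$ and dimension $r-|J|$. The projection onto its tangent space is
$$P=I-r^{-1}\sum_{h\in J}u_hu_h^T.$$
For a smooth field $F$, the divergence theorem on this sphere gives
$$\Big(1-\frac{|J|}r\Big)\mathbb E\langle u_l,F\rangle=\mathbb E\sum_{i,i'}P_{ii'}\frac{\partial F_i}{\partial u_{li'}} .$$

Take $F_i=\mathcal E\prod_{h\in\alpha}u_{hi}$, where $\mathcal E=\exp(\sum_{b=1}^vz_bp_{\alpha_b})$. Let $m_0$ be the multiplicity of $l$ in $\alpha$, and let $m_b$ be its multiplicity in $\alpha_b$ for $b\ge1$. Then $\sum_{b\ge0}m_b\le d-1$. Writing $[W]=\mathbb E[W\mathcal E]/\mathbb E\mathcal E$, we obtain
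$$
\begin{aligned}
\Big(1-\frac{|J|}r\Big)[p_{\alpha_0}]={}&m_0[p_{\alpha-l}]+\sum_{b\ge1}z_bm_b[p_{\alpha+\alpha_b-l}]\\
&-\frac1r\sum_{h\in J}\Big(m_0[p_{\alpha-l+h+h}]+\sum_{b\ge1}z_bm_b[p_{\alpha+h}\,p_{\alpha_b-l+h}]\Big).
\end{aligned}\tag{5}
$$
Terms with multiplicity zero are absent.

For $U\subseteq\{1,\dots,v\}$, let $p_U$ denote the list $(p_{\alpha_b})_{b\in U}$. Differentiating $[W]$ once in each $z_b$, $b\in U$, at $z=0$ gives $\kappa(W,p_U)$. For a product, we have
$$\kappa(WW',p_U)=\kappa(W,W',p_U)+\sum_{U'\subseteq U}\kappa(W,p_{U'})\,\kappa(W',p_{U\setminus U'}).$$
Differentiate (5) once in each of $z_1,\dots,z_v$ at zero. The right side produces three kinds of terms.

- The first line gives cumulants of total size $d-2$, with total weight at most $d$.
- The second line gives single cumulants of total size at most $d$, with total weight at most $d^2/r$.
- The second line also gives products of two cumulants, of sizes $j$ and $d-j$ with $1\le j\le d-1$. Here a new label $h=0$ is counted in the size. For given $b$, $h$ and $j$, there are at most $\binom dj$ choices of $U'$, because $U'$ is determined by the positions that go to the first factor.

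After dividing by $r$,
$$\Big(1-\frac{d+1}r-\frac{d^2}r\Big)K(d)\le d\,K(d-2)+d^2\sum_{j=1}^{d-1}\binom djK(j)K(d-j).$$
The coefficient on the left is at least $3/4$. By induction and $\binom dj\ge d$, the right side is at most
$$(d!)^5\Big(\frac1{d^4}+\frac{d^2(d-1)}{d^4}\Big)\le\frac5{16}(d!)^5 .$$
Thus $K(d)\le(d!)^5$. **Q.E.D.**

## D Proof of Theorem 1

Put $\Lambda=n_\star/n\ge D^{200}$. Since $n\ge r$, we have $\gamma^{\tau-2}\ge\Lambda$. Hence $\gamma\ge\Lambda^{1/2}$ and $r\ge\gamma^2\ge D^{200}$.

**Step 1: revealing the mean.** It suffices to prove the bound conditionally on $A\mathbf 1$, because Jensen's inequality then gives the unconditional bound. A fixed rotation of the data and of the estimator preserves degrees and norms. We may therefore assume that the rows of $\sqrt rA$ are the vectors $u_0,\dots,u_{r-1}$ of Lemma 2. The entry of $S_t$ with indices $\alpha$ is then $r^{-t/2}p_\alpha$.

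**Step 2: reduction to cumulants.** Let $\mathcal K_m$ be the array
$$\mathcal K_m\big(\alpha;(l_1,j_1),\dots,(l_m,j_m)\big)=\kappa\big((S_t)_\alpha,Y_{l_1j_1},\dots,Y_{l_mj_m}\big),$$
where $\alpha$ ranges over ordered $t$-tuples. Every scalar polynomial $g$ satisfies
$$\mathbb E[(S_t)_\alpha\,g(Y)]=\sum_m\frac1{m!}\big\langle\mathcal K_m(\alpha;\cdot),\ \mathbb E\nabla^mg(Y)\big\rangle .$$
Indeed, for $g=e^{\langle z,Y\rangle}$ this is the generating-function identity for joint cumulants. Comparing Taylor coefficients in $z$ proves it for each monomial.

Apply this identity to each entry of $f$. Cauchy–Schwarz and Lemma 1 give
$$\mathbb E\langle f,S_t\rangle\le\Big(\sum_{m=0}^D\frac{\|\mathcal K_m\|^2}{\lambda^m\,m!}\Big)^{1/2}\big(\mathbb E\|f\|^2\big)^{1/2}. \tag{6}$$

**Step 3: conditioning on the dictionary.** Let $\kappa_b$ be the $b$-th cumulant of $\xi$. Given $A$, the joint cumulant of $Y_{l_1j_1},\dots,Y_{l_bj_b}$ vanishes unless $j_1=\dots=j_b$. In that case it equals $\kappa_b\,r^{-b/2}p_{\{l_1,\dots,l_b\}}$.

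The law of total cumulance [23] expresses a joint cumulant as a sum, over partitions of its arguments, of the joint cumulant of the blocks' conditional cumulants. Since $S_t$ is a function of $A$, it must form a block by itself. With $d=t+m$, an entry of $\mathcal K_m$ therefore equals
$$r^{-d/2}\sum_\pi\Big(\prod_{E\in\pi}\kappa_{|E|}\Big)\ \kappa\big(p_\alpha,(p_{l_E})_{E\in\pi}\big). \tag{7}$$
Here $\pi$ ranges over partitions of $\{1,\dots,m\}$ with the sample index $j$ constant on each block, and $l_E$ is the multiset of row labels in the block $E$.

If $|E|\le2$, then $p_{l_E}$ is constant, and the term vanishes. In the signed model we also have $\kappa_3=0$. So only partitions whose blocks all have size at least $\tau$ contribute.

**Step 4: counting.** Fix $\pi$. There are $n^{|\pi|}$ choices of sample indices. For $l\ne0$, changing the sign of $u_l$ preserves the joint law. So a term vanishes unless every nonzero label occurs an even number of times, and at most $d^dr^{d/2}$ label tuples have this property.

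Lemma 2 applies because $d\le2D$. There are at most $d^d$ partitions. The triangle inequality in (7) gives
$$\|\mathcal K_m\|\le r^{1-t/4}\,d^{7d}\,\max_\pi\prod_{E\in\pi}\Big(\sqrt n\,|\kappa_{|E|}|\,r^{-|E|/4}\Big). \tag{8}$$
For $m=0$ the product is empty. If no partition contributes, then $\mathcal K_m=0$.

Since $|\mathbb E(BV)^j|\le\theta\,j!$, the moment formula for cumulants gives $|\kappa_b|\le b^{3b}\theta\sigma^{-b}\le b^{3b}\theta^{1-b/2}$. For $b\ge\tau$,
$$\sqrt n\,\theta^{1-b/2}r^{-b/4}=\Lambda^{-1/2}\gamma^{-(b-\tau)/2}\le\Lambda^{-1/2-(b-\tau)/4}\le\Lambda^{-b/8}.$$
The product in (8) is thus at most $(D^3\Lambda^{-1/8})^m$. Also, $d^d\le t^te^m(2D)^m\le t^t(6D)^m$. Consequently,
$$\lambda^{-m/2}\|\mathcal K_m\|\le t^{7t}r^{1-t/4}\Big(\sqrt{8D^3}\,(6D)^7D^3D^{-25}\Big)^m\le t^{7t}r^{1-t/4}\,2^{-m},$$
where the last step uses $D\ge3$. Substituting into (6) proves the theorem. **Q.E.D.**

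## E Proof of Theorem 2

The algorithm is equivariant under rotations, so we work in the basis where $A=I$. After centering, the coordinates of a sample are independent copies of a variable $x$ with
$$\mathbb E\,\mathrm{He}_j(x)=0\ \ (1\le j<\tau),\qquad\mathbb E\,\mathrm{He}_j(x)^2\le C\theta^{1-j}\ \ (1\le j\le\tau),$$
and with $\mu=\mathbb E\,\mathrm{He}_\tau(x)\ge c\,\theta^{1-\tau/2}$. Explicitly, $\mu=3/\theta-3$ in the signed model and $\mu=(6\theta-6\theta^2+2\theta^3)/(\sqrt6\,\sigma^3)$ in the nonnegative model.

**Step 1: one tensor.** The entry of $\mathcal H(y)$ at a multi-index $I$ is $\prod_i\mathrm{He}_{m_i}(y_i)$, where $m_i$ is the multiplicity of $i$ in $I$. Hence $T=S_\tau+N$ with $\mathbb EN=0$.

Entries of $N$ with different sets of indices are uncorrelated, and at most $\tau^\tau$ entries share a set. Let $s(I)$ be the number of distinct indices in $I$. For every tensor $U$,
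$$\mathbb E\langle U,N\rangle^2\le\sum_I\nu_IU_I^2,\qquad\nu_I=C\theta^{s(I)-2}/n_0 . \tag{9}$$

**Step 2: one map.** Let $\mathrm{Diag}(M)$ be the diagonal part of $M$, and put $\omega_{ii'}=1/r+\mathbf 1[i=i']$. By independence, $\mathbb E\Phi(M)=\mathrm{Diag}(M)$. We claim that, with $\eta=C\varepsilon$, all fixed matrices $W,M$ satisfy
$$\mathrm{Var}\langle W,\Phi(M)\rangle\le\eta\sum_{i,j}W_{ij}^2\sum_{i',j'}\omega_{ii'}\,\omega_{jj'}\,M_{i'j'}^2 . \tag{10}$$

Expanding (2) gives three uncorrelated error terms. The term containing only $N$ is $\sum_{i,j,i'}W_{ij}M_{i'j}N_{j\cdots j\,ii'}$. Since $n_0\ge r/\varepsilon$ and $\theta\ge1/r$, we have $\nu_{j\cdots j\,ii'}\le C\varepsilon\,\omega_{ii'}$. So (9) bounds this term as in (10). The term containing only $N'$ is symmetric.

For the term containing both, two applications of (9) bound the variance by
$$\sum_{i,j,i',j'}W_{ij}^2M_{i'j'}^2\sum_I\nu_{Iii'}\,\nu_{Ijj'} .$$
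At most $Cr^h$ multi-indices $I$ contain exactly $h$ distinct indices outside $\{i,i'\}$. As $r\theta^2=\gamma^2$,
$$\sum_I\nu_{Iii'}^2\le\frac{C\theta^{2s(ii')-4}}{n_0^2}\sum_{h=0}^{\tau-2}\gamma^{2h}\le\frac{C\theta^{2s(ii')-4}\varepsilon^2}{r^2}\le C\varepsilon^2\omega_{ii'}^2 .$$
Cauchy–Schwarz in $I$ now proves (10).

**Step 3: one chain.** Let $M_0=G$ be independent of the data, with $\mathbb EG_{ij}^2\le\beta^2$ for all $i,j$. Put $M_s=\Phi_s(M_{s-1})$. We take the constant in $\varepsilon$ small enough that $\eta L\le1/8$. Note that
$$\sum_{i',j'}\omega_{ii'}\omega_{jj'}=4,\qquad\sum_{i'}\omega_{ii'}\omega_{ji'}=3/r\quad(i\ne j).$$
By (10), each step multiplies the largest second moment of an entry by at most $1+4\eta$. That moment therefore stays below $2\beta^2$.

Let $y_s$ be the largest second moment of an off-diagonal entry of $M_s$. Then
$$y_s\le4\eta\,y_{s-1}+6\eta\beta^2/r\le y_{s-1}/2+\beta^2/r,$$
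so $y_{L-1}\le3\beta^2/r$.

The matrices $\Delta_s=M_s-\mathrm{Diag}(M_{s-1})$ are martingale differences, and
$$M_L-\mathrm{Diag}(G)=\Delta_L+\sum_{s<L}\mathrm{Diag}(\Delta_s).$$
Applying (10) to each difference gives
$$\mathbb E\langle W,\Psi(G)-\mathrm{Diag}(G)\rangle^2\le18\,\eta L\beta^2\sum_{i,j}\omega_{ij}W_{ij}^2 . \tag{11}$$
For standard Gaussian $G$, summing over the coordinate matrices $W$ yields $\mathbb E\|\Psi-S_4\|^2\le36\eta Lr\le\delta^2r$. The chain has degree at most $2\tau L$. This proves the last claim of the theorem.

**Step 4: one atom.** Let $\rho=\sqrt{2\log r}$. Call a seed *good for atom 1* if
$$|G_{11}|\ge2\rho,\quad\max_{i\ne1}|G_{ii}|\le\rho,\quad\max_{i,j}|G_{ij}|\le3\rho,\quad|v_0(1)|\ge1,\quad\|v_0\|^2\le2r .$$
This event has probability at least $cr^{-4}/\sqrt{\log r}$. So, with probability at least $1-r^{-2}$, every atom has a good seed. Condition on the seeds, and fix one that is good for atom 1.

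Rescale $v_0$ so that $v_0(1)=1$, and put $v_s=\Psi_s(G)v_{s-1}/G_{11}$. These scalings change the candidate by at most a sign. Given $v_{s-1}$, the mean of $v_s$ keeps the first coordinate and shrinks the others by a factor of at least two. By (11) with $\beta=3\rho$, coordinate $i$ has conditional variance at most
$$\eta'\big(v_{s-1}(i)^2+\|v_{s-1}\|^2/r\big),\qquad\eta'=41\eta L .$$

Put $x_s=\mathbb Ev_s(1)^2$ and $z_s=\mathbb E\sum_{i\ne1}v_s(i)^2$. Then $x_0=1$, $z_0\le2r$, and
$$x_s\le x_{s-1}+\eta'(2x_{s-1}+z_{s-1}/r),\qquad z_s\le z_{s-1}/4+\eta'(2z_{s-1}+x_{s-1}).$$
Our choice of $\varepsilon$ ensures that $\eta'L\le1/8$. Induction gives, for $s\le L$,
$$x_s\le1+6\eta's\le2,\qquad z_s\le\min\{2r,\ 2^{1-s}r+4\eta'\}.$$
Since $\mathbb Ev_L(1)=1$,
$$\mathbb E\|v_L-e_1\|^2\le10\eta'L+2^{1-L}r\le\delta^2/200 .$$
By Markov's inequality, with probability at least $1/2$ we have $\|v_L-e_1\|\le\delta/10$. The candidate is then within $\delta/5$ of $\pm e_1$. Over the $L$ repetitions, every atom receives such a candidate, except with probability $r2^{-L}\le r^{-3}$.

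**Step 5: selection.** For unit $v$, the mean of $\langle T,v^{\otimes\tau}\rangle$ is $\sum_iv(i)^\tau$. By (9), its variance is at most $C/(\theta n_0)\le C\varepsilon$. Chebyshev's inequality and a Chernoff bound for the median show that, with probability at least $1-r^{-2}$, all medians are within $\delta^2/8$ of their means.

A candidate within $\delta/5$ of some $\pm e_i$ has $|v(i)|\ge1-\delta^2/50$. Hence
$$\Big|\sum_jv(j)^\tau\Big|\ge|v(i)|^\tau-\big(1-v(i)^2\big)\ge1-\delta^2/8,$$
and the candidate is accepted. Conversely, an accepted candidate has
$$\max_i|v(i)|\ge\Big|\sum_jv(j)^\tau\Big|\ge1-\delta^2/2,$$
so it lies within $\delta$ of some $\pm e_i$.

As $\delta\le1/10$, two accepted vectors have absolute inner product above $1/2$ exactly when they are close to the same atom. The output therefore contains one vector for each atom.

The algorithm uses $2L^3+O(\log r)$ batches, each of $O(n_\star\delta^{-4}L^2)$ samples. All tensors have order at most four and there are $Lr^5$ candidates, so the number of operations is polynomial. **Q.E.D.**
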